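# Small Perturbations Orthogonal to the Data Undo Overfitting in Wide Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network is trained on data in a linear subspace, its weights in the orthogonal directions keep their random initial values. This is known to create adversarial examples. We ask whether perturbations in these directions can also be beneficial. For wide two-layer ReLU networks that fit noisy labels, we show that adding any fixed orthogonal vector of suitable small norm to the test inputs turns an inconsistent predictor into a consistent one. With the logistic loss and a small constant noise rate, the perturbed network reaches the Bayes error. With the square loss it attains the minimax rate. In both cases the effect begins when the norm exceeds the spacing of the training points.

## 1 Introduction

Suppose that the training inputs of a neural network lie in a subspace $P\subset\mathbb R^d$. Gradient descent then never changes the components of the first-layer weights in $P^\perp$. Melamed, Yehudai and Vardi (2023) showed that these frozen weights make two-layer ReLU networks vulnerable: a small vector $z\in P^\perp$ can flip the prediction. Since $z$ carries no information about the label, they regard any change of prediction that it causes as a defect.

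However, the predictions on $P$ need not be correct. In fixed dimension, a wide network that fits noisy labels keeps a constant excess error however many samples it sees. This raises a question: *is the data subspace the best place to evaluate a network trained on it?*

We show that it is not. Let the $n$ training inputs be drawn from the $k$-dimensional unit sphere of $P$. We first prove that the output of the wide trained network at $x+z$ is, up to a small error, an explicit average of its outputs on $P$ at distance about $\|z\|$ from $x$ (Section 4).

We then prove that this average removes the memorized noise. With the logistic loss and a small constant noise rate, the clean test error stays bounded away from zero on $P$. On $P+z$ it tends to zero when $\|z\|=n^{-\gamma}$, for every $0<\gamma<1/k$ (Section 5). With the square loss and a Lipschitz target, the excess risk on $P+z$ is of exact order
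$$\|z\|^2+\min\Big\{1,\frac1{n\|z\|^k}\Big\},$$
and its minimum over $z$ is the minimax rate (Section 6). Training uses neither regularization nor early stopping, and the direction of $z$ is arbitrary.

## 2 Related Works

Shamir, Melamed and BenShmuel (2021) observed that decision boundaries pass very close to the data manifold, and Melamed et al. (2023) proved this for subspaces. Rabinovich and Weiss (2026) treat general architectures with a linear first layer. These works concern perturbations chosen to do harm. We use the observation of Melamed et al. that the orthogonal weights are frozen. Helpful perturbations appear in Salman et al. (2021), where they are optimized for a known class. Mallinar et al. (2024) study beneficial covariate shifts for linear interpolation in high dimension.

Kernel interpolation of noisy data is inconsistent in fixed dimension for the Laplace kernel (Rakhlin and Zhai, 2019) and for ReLU neural tangent kernels (Haas et al., 2023). Barzilai and Shamir (2024) give complementary upper bounds. Haas et al. restore consistency, at the minimax rate up to a factor $\log^2n$, by changing the kernel or the activation before training. We leave the network and its training unchanged, lose no logarithm, and also treat the logistic loss. Our statements for $z=0$ serve as a baseline, and the one for classification follows the strategy of Rakhlin and Zhai.

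The closest precedent for Section 4 is the *implicit smoothing* of Carr et al. (2003) and Beatson and Bui (2007). They fit a spline with basic function $\|x\|$ and evaluate it with $\sqrt{\|x\|^2+c^2}$, which amounts to a convolution. We show that frozen weights perform a similar substitution, and most of our work goes into its statistical effect. We use local sampling inequalities in the manner of Narcowich, Ward and Wendland (2005) and Krieg and Sonnleitner (2024), the pointwise Hardy inequality of Hajłasz (1999), and Caccioppoli's cutoff argument from elliptic regularity.

## 3 Setting

**Notations.** The subspace $P\subsetneq\mathbb R^d$ has dimension $k+1$, where $k\ge2$. Its unit sphere is $\mathbb S$, with uniform probability measure $\omega$. We write $\|\cdot\|_2$ for the norm of $L^2(\omega)$. If $f_l$ is the component of $f$ in the spherical harmonics of degree $l$, then $\|f\|_{H^a}^2=\sum_l(1+l)^{2a}\|f_l\|_2^2$. We set
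$$s=(k+1)/2,\qquad \epsilon=n^{-1/k}.$$
Positive constants $C,c$ depend only on $k$ and on the parameters $A,\beta$ below. We assume that $n$ is larger than such a constant.

### 3.1 Architecture and Training

The network is
$$N(x)=\sum_{i=1}^m u_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad \sigma(t)=\max(t,0).$$
The $u_i=\pm1/\sqrt m$ have independent uniform signs and stay fixed. Initially $w_i\sim\mathcal N(0,I_d)$ and $b_i=0$. This is the initialization $\mathcal N(0,I_d/d)$ for inputs of norm $\sqrt d$, written in units where the inputs have norm one.

We train the $w_i$ and $b_i$ by gradient descent on $\sum_jL(N(x_j),y_j)$ with step size $1/n$. The loss is $L(v,y)=\log(1+e^{-yv})$ or $L(v,y)=\frac12(v-y)^2$. The network after $T$ steps is $N^{(T)}$.

We let $m\to\infty$ and then $T\to\infty$. The first limit is the kernel regime of Jacot, Gabriel and Hongler (2018). For $w\sim\mathcal N(0,I_d)$, define
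$$K_0(x,x')=\Pr[\langle w,x\rangle>0,\ \langle w,x'\rangle>0],\qquad K(x,x')=(1+\langle x,x'\rangle)K_0(x,x').$$
Let $f^{(0)}$ be the continuous centered Gaussian process with covariance $\mathbb E\,\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)$. By Lemma A.2, $N^{(T)}$ converges to $f^{(T)}$, where
$$f^{(t+1)}=f^{(t)}-\frac1n\sum_{j=1}^n\partial_vL\big(f^{(t)}(x_j),y_j\big)K(\cdot,x_j).\tag{1}$$

### 3.2 Assumptions on the Data

Section 4 allows any dataset with inputs in $\mathbb S$. In Sections 5 and 6 the samples $(x_j,y_j)$ are i.i.d., and the density of $x_j$ with respect to $\omega$ lies in $[1/A,A]$. A test input $x$ is an independent draw from the same distribution. The perturbation $z\in P^\perp$ is deterministic.

**Remark 3.1 (On the biases and the ambient dimension).** Melamed et al. use biases in their experiments but not in their theorems. We include them because otherwise $N(x)-N(-x)$ is linear, so general targets on $\mathbb S$ cannot be approximated. The law of $N^{(T)}(x+z)$ depends on $d$ and $z$ only through $\|z\|$. Our results therefore hold with a single orthogonal direction, and also when $d$ is much larger than $m$.

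## 4 Averaging by a Perturbation Orthogonal to the Data Subspace

We first identify what the trained network computes away from $P$. Let $g,g'$ be independent standard Gaussian vectors in $P$, and let $\xi=g/\|g'\|$. Define
$$x^\tau=\frac{x+\tau\xi}{\|x+\tau\xi\|},\qquad M_\tau f(x)=\mathbb E f(x^\tau).$$
Thus $M_\tau$ averages a function on $\mathbb S$ at scale $\tau$.

**Theorem 4.1.** *Let $z\in P^\perp$ with $\tau=\|z\|\le1$. There is a random variable $\Xi$, determined by $f^{(0)}$ and $z$, with $\mathbb E\,\Xi^2\le C$, such that for every dataset, either loss and every $T$,*
$$\big\|f^{(T)}(\cdot+z)-M_\tau f^{(T)}\big\|_2\le\tau\big(4\|f^{(T)}\|_2+\Xi\big).$$

Appendix B contains the proof. The perturbation adds a frozen Gaussian $\langle w_i,z\rangle$ to the input of each neuron. A single neuron cannot distinguish this from a random displacement of $x$ inside $P$. Different neurons see independent displacements, so a wide network averages over them in one forward pass.

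The error involves no derivative of $f^{(T)}$. This matters because an overfitted network oscillates at scale $\epsilon$, and we will take $\tau\gg\epsilon$.

## 5 Existence of a Beneficial Perturbation

We now train with the logistic loss. Let $f^*:\mathbb S\to\{\pm1\}$ be continuous outside a set of measure zero. Each label equals $f^*(x_j)$, flipped independently with probability $p$. Define
$$\mathcal E(z)=\Pr\big[\operatorname{sign}N^{(T)}(x+z)\ne f^*(x)\big],$$
where the probability is over the sample, the initialization and the test input.

**Theorem 5.1.** *There are $p_0,c>0$, depending only on $k$ and $A$, such that the following holds for every $0<p\le p_0$ and all vectors $z_n\in P^\perp$.*

1. *If $\|z_n\|=n^{-\gamma}$ with $0<\gamma<1/k$, then*
$$\lim_{n\to\infty}\ \limsup_{T\to\infty}\ \limsup_{m\to\infty}\ \mathcal E(z_n)=0.$$
2. *If $z_n=0$, or $\|z_n\|=n^{-\gamma}$ with $\gamma>1/k$, then*
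$$\liminf_{n\to\infty}\ \liminf_{T\to\infty}\ \liminf_{m\to\infty}\ \mathcal E(z_n)\ge cp.$$

So a single perturbation of vanishing norm changes a constant fraction of the predictions, and almost all of these changes are corrections.

The proof is in Appendix C. Training converges in direction to the maximum-margin function $\hat f$ of the kernel $K$. Each flipped label costs about $1/\epsilon$ in squared norm and typically creates a misclassified region of radius about $\epsilon$. A bound on the total norm would only give an error that is small with $p$. To obtain vanishing error, we must show that the norm does not concentrate in a small part of the sphere.

We do this by modifying $\hat f$ inside one cell of side $\|z\|$ at a time and using its optimality. In almost every cell, the average of $(1-f^*\hat f)_+$ turns out to be $O(p^{1/(2k)})$. When this is below $1$, the local average of $\hat f$ has the correct sign, and Section 4 applies.

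## 6 The Effect of the Perturbation Size on the Risk

With the square loss we can allow any noise level and obtain rates. Assume that $y=f^*(x)+\zeta$, with $\mathbb E[\zeta\mid x]=0$ and $1/A\le\mathbb E[\zeta^2\mid x]\le A$. Define the excess risk
$$\mathcal R_n(z)=\lim_{T\to\infty}\lim_{m\to\infty}\mathbb E\big(N^{(T)}(x+z)-f^*(x)\big)^2.$$

**Theorem 6.1.** *Suppose that $\|f^*\|_{H^\beta}\le A$ with $0<\beta\le1$. For every $z\in P^\perp$ with $\tau=\|z\|\le1$, the limits above exist and*
$$c\Big(\tau^2+\min\Big\{1,\frac1{n\tau^k}\Big\}\Big)\le\mathcal R_n(z)\le C\Big(\tau^{2\beta}+\min\Big\{1,\frac1{n\tau^k}\Big\}\Big).$$

We prove this in Appendix D. The main step shows that label noise contributes variance $O(1/n)$ to each harmonic coefficient of the interpolant, despite the holes and close pairs in a random sample. On $P$, about $n$ coefficients contribute to the risk. On $P+z$, only about $\tau^{-k}$ do. The term $\tau^2$ in the lower bound comes from the large orthogonal gradient found by Melamed et al.

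**Corollary 6.1.** *For $\|z_n\|\le1$, we have $\mathcal R_n(z_n)\to0$ if and only if $\|z_n\|\to0$ and $n\|z_n\|^k\to\infty$. If $\|z_n\|=n^{-1/(2\beta+k)}$, then*
$$\mathcal R_n(z_n)\le Cn^{-2\beta/(2\beta+k)},\qquad\text{while}\qquad \mathcal R_n(0)\ge c.$$

This is the classical minimax rate for smoothness $\beta$ in dimension $k$ (cf. Stone, 1982). Note that a defense which projects its inputs onto $P$ would cancel the entire gain.

## 7 Conclusions and Future Work

The frozen weights that expose a network to adversarial examples also let us smooth it after training. A wide network that overfits on the data subspace can be statistically optimal on a nearby parallel copy of it.

Our results are confined to the kernel regime, and we have not quantified the required width or training time. For the logistic loss, the constant $p_0$ is not explicit.

**Open Problem 7.1.** Does part 1 of Theorem 5.1 hold for every $p<1/2$?

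It would also be interesting to know whether the effect survives small initialization, which Melamed et al. propose as a defense.

## A The Wide Limit and Its Function Space

**The spectrum.** Let $P_l$ be the Gegenbauer polynomials of $\mathbb S$, normalized by $P_l(1)=1$. A kernel $F(\langle x,x'\rangle)$ has eigenvalue $F_l=\int (FP_l)(\langle x,x'\rangle)\,d\omega(x')$ on harmonics of degree $l$. With $a_l=l/(2l+k-1)$ we have $tP_l=a_lP_{l-1}+(1-a_l)P_{l+1}$. Hence $(1+t)F(t)$ has eigenvalues
$$F_l+a_lF_{l-1}+(1-a_l)F_{l+1}.\tag{2}$$

The operator $K_0$ is the square of the operator with kernel $\mathbf 1\{t>0\}$. Its eigenvalues are $\kappa_0=1/4$, $\kappa_l=0$ for even $l\ge2$, and $\kappa_l=c_k\Gamma(\frac l2)^2/\Gamma(\frac{l+k+1}2)^2$ for odd $l$ (Bach, 2017, Appendix D). By (2) and Stirling's formula, the eigenvalues $\lambda_l$ of $K$ are positive and
$$1/\lambda_l=c_*l^{k+1}+O\big((1+l)^k\big),\qquad c_*>0.\tag{3}$$
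So the reproducing kernel Hilbert space $\mathcal H$ of $K$ on $\mathbb S$ is $H^s$, with an equivalent norm. Since $K(x,x)=1$ on $\mathbb S$, we have $\|f\|_\infty\le\|f\|_{\mathcal H}$.

Let $V=\operatorname{span}\{K(\cdot,x_j)\}$. Its elements are also defined off $\mathbb S$. For distinct inputs and $\alpha\in\mathbb R^n$, let $I\alpha\in V$ be the function of least norm with values $\alpha_j$ at $x_j$. For a function $g$, we write $Ig$ for the interpolant of its values.

Let $\delta_j=\min_{i\ne j}\|x_i-x_j\|$. Since $\Pr[\delta_j\le t\mid x_j]\le Cnt^k$ and $k\ge2$,
$$\mathbb E[\delta_j^{-3/2}\mid x_j]\le C\epsilon^{-3/2},\qquad \mathbb E[\delta_j^{-1}\mid x_j]\le C\epsilon^{-1}.\tag{4}$$

**Lemma A.1.** *There are smooth $\psi_j:\mathbb S\to[0,1]$ with disjoint supports and $\psi_j(x_j)=1$, such that*
$$\|I\alpha\|_{\mathcal H}^2\le\Big\|\sum_j\alpha_j\psi_j\Big\|_{\mathcal H}^2\le C\sum_j\alpha_j^2/\delta_j.$$

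*Proof.* Take $\psi_j(x)=\psi((x-x_j)/\delta_j)$, where $\psi$ is a fixed bump supported in the ball of radius $1/3$. For $a=0$ and $a=k+1$, disjointness gives $\|\sum\alpha_j\psi_j\|_{H^a}^2\le C\sum\alpha_j^2\delta_j^{k-2a}$. Interpolation of weighted $\ell^2$ spaces gives the same bound at the midpoint $a=s$. ∎

Define the maximum-margin function
$$\hat f=\arg\min\{\|f\|_{\mathcal H}: y_jf(x_j)\ge1\text{ for all }j\}\in V.$$

**Lemma A.2.** *Let $x\in\mathbb S+P^\perp$.*

(a) *For fixed data and $T$, $N^{(T)}(x)\to f^{(T)}(x)$ in distribution as $m\to\infty$.*

(b) *In Section 5, $f^{(T)}(x)/\log T\to\hat f(x)$ almost surely.*

(c) *In Section 6, $\mathcal R_n(z)$ exists and is the expected excess risk on $P+z$ of $f^{(\infty)}=f^{(0)}+I(y-f^{(0)})$.*

*Proof.* (a) Let $r_t$ be the largest absolute loss derivative at step $t$. At any point of $\mathbb S+P^\perp$, this step changes each preactivation by at most $2r_t/\sqrt m$, and the output by at most $2r_t$. We have $r_t\le1$ for the logistic loss and $r_t\le3^tr_0$ for the square loss.

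Hence, with probability tending to one, a neuron changes its activation at one of $x,x_1,\dots,x_n$ only if its initial preactivation there lies in $[-m^{-1/4},m^{-1/4}]$. Such neurons form a vanishing fraction. By the law of large numbers, the outputs at these points satisfy (1) up to errors that vanish in probability. The initial outputs converge jointly by the central limit theorem, and the claim follows by continuity.

(b) The Gram matrix $G=(K(x_i,x_j))$ has eigenvalues in $(0,n]$. The functions $f^{(t)}-f^{(0)}+If^{(0)}$ follow gradient descent for a separable linear logistic regression in $V$. For step size below $8/\|G\|$ and any starting point, such iterates equal $\hat f\log t+o(\log t)$ (Soudry et al., 2018, Theorem 3).

(c) We have $|N^{(T)}-N^{(0)}|\le3^Tr_0$, and the initial outputs have bounded fourth moments. So the squared errors are uniformly integrable in $m$, and (a) gives the inner limit. Next, $f^{(T)}-f^{(\infty)}=I[(\mathrm{Id}-G/n)^T(f^{(0)}-y)]$. Its norm tends to zero and is at most $\|I(y-f^{(0)})\|_{\mathcal H}$, which is square integrable by Lemma A.1 and (4). Since $|g(x)|^2\le K(x,x)\|g\|_{\mathcal H}^2$ for $g\in V$, dominated convergence applies. ∎

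The covariance of $f^{(0)}$ gives
$$\mathbb E\big(f^{(0)}(x+z)-f^{(0)}(x)\big)^2\le\|z\|^2,\qquad \mathbb E\|f^{(0)}\|_{H^1}^2=\mathbb E\|\sigma(\langle w,\cdot\rangle)\|_{H^1}^2\le C.\tag{5}$$

**Cells.** Project the faces of $[-1,1]^{k+1}\subset P$ radially onto $\mathbb S$. Extending each face to $[-2,2]^k$ gives finitely many smooth charts, which distort distances and volumes by bounded factors. We identify cubes in these charts with their images. A *cell* is a dyadic subcube of a face. We write $t(Q)$ for the side of a cube $Q$, and $3Q$ for its concentric triple.

Let $[f]_Q$ be the Sobolev seminorm of order $s$ on $Q$, in the Slobodeckij sense if $s$ is not an integer. Its square is superadditive in $Q$, and $\sum_Q[f]_Q^2\le C\|f\|_{\mathcal H}^2$ for cubes of bounded overlap. Set
$$\Phi_Q(f)=t(Q)^{-1/2}\|f\|_{L^\infty(Q)}+\|\nabla f\|_{L^{2k}(Q)}.$$

**Lemma A.3.** *There is a power of two $J=J(k)\ge2$ such that, on every cube $Q$ of side $t$:*

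(a) $\Phi_Q(f)\le C\big([f]_Q+t^{-s}\|f\|_{L^2(Q)}\big)$.

(b) *If $Z\subset Q$ meets all $J^k$ subcubes of side $t/J$, then $\Phi_Q(f)\le C\big([f]_Q+t^{-1/2}\sup_Z|f|\big)$.*

(c) *If $g\in W^{1,2k}(Q)$ vanishes on a nonempty finite set $Z\subset Q$, then*
$$\int_Q\frac{g^2}{\operatorname{dist}(\cdot,Z)^2}\le Ct^{k-1}\|\nabla g\|_{L^{2k}(Q)}^2.$$

*Proof.* All three statements are scale invariant, so let $t=1$. There is a polynomial $\pi$ of degree less than $s$ with $\|f-\pi\|_{H^s(Q)}\le C[f]_Q$ (Dupont and Scott, 1980). The embeddings $H^s\subset W^{1,2k}\subset C^{1/2}$ give $\Phi_Q(f-\pi)\le C[f]_Q$. Equivalence of norms on polynomials now proves (a). It also gives $\|\nabla\pi\|_\infty\le C\|\pi\|_\infty$, so $\|\pi\|_\infty\le2\sup_Z|\pi|$ for large $J$. This proves (b).

For (c), let $q=3k/2$. Apply Morrey's inequality on a smallest subcube of $Q$ containing $x$ and its nearest point of $Z$. This gives
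$$|g(x)|\le C\operatorname{dist}(x,Z)\,\big(\mathcal M(|\nabla g|^q\mathbf 1_Q)(x)\big)^{1/q},$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. As $\mathcal M$ is bounded on $L^{4/3}$, we get $\|g/\operatorname{dist}(\cdot,Z)\|_{L^{2k}}\le C\|\nabla g\|_{L^{2k}}$. Hölder's inequality finishes the proof. ∎

**An adaptive partition.** In Appendix C, a cell is *occupied* if it contains samples of both labels. In Appendix D, it is occupied if it contains any sample. A cell is *full* if its $J^k$ subcells are occupied. Starting from the faces, split a cell whenever all its $2^k$ children are full. Call the final cells *leaves*. Let $h(x)$ be the side of the leaf containing $x$, and let $h_*=\max h$.

Every leaf is full or is a face. Every leaf of side $t$ contains an unoccupied cell of side $t/(2J)$. A given cell of side $t$ is unoccupied with probability at most $2e^{-cpnt^k}$, where we read $p=1$ in Appendix D. Summing over dyadic sides gives
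$$\mathbb E\,h(x)^{k+1}\le C(pn)^{-(k+1)/k},\qquad \Pr[h_*>\epsilon\log n]\le Cne^{-cp\log^kn}.\tag{6}$$

## B Proofs from Section 4

Below, $\phi$ ranges over an orthonormal basis of spherical harmonics, and $l(\phi)$ is its degree.

**Lemma B.1.** *Let $z\in P^\perp$ with $0<\tau=\|z\|\le1$. There is an operator $S_\tau$, acting on degree $l$ by a scalar $\mu_l\in[-1,1]$, such that $g(\cdot+z)=S_\tau g$ on $\mathbb S$ for all $g\in V$. It satisfies*
$$\|S_\tau-M_\tau\|_{L^2\to L^2}\le4\tau,\qquad 1-\mu_l\le6(1+l)^2\tau^2,\qquad \sum_\phi\mu_{l(\phi)}^2\le C\tau^{-k}.$$
*Moreover, the density of $x^\tau$ at $x'$ is at most*
$$\rho(x,x')=C\tau^{k+1}(\tau+\|x-x'\|)^{-2k-1}.$$

*Proof.* Write the projection of $w$ on $P$ as $re$, with $e\in\mathbb S$. Then $\langle w,x+z\rangle/r=\langle e,x\rangle+\langle w,z\rangle/r$. Given $e$, the last term has the law of $\tau\langle e,\xi\rangle$. Therefore
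$$K_0(x+z,x')=\mathbb E\,K_0(x^\tau,x')\qquad(x,x'\in\mathbb S).$$
The operator $M_\tau$ has eigenvalues $\theta_l=\mathbb EP_l(\langle x,x^\tau\rangle)$, so this kernel has eigenvalues $\theta_l\kappa_l$. Since $\langle x+z,x'\rangle=\langle x,x'\rangle$, formula (2) shows that $K(x+z,x')$ has eigenvalues $\mu_l\lambda_l$, where $\mu_l$ is a convex combination of $\theta_{l-1},\theta_l,\theta_{l+1}$. This defines $S_\tau$.

We have $\mathbb E\|\xi\|^2=\frac{k+1}{k-1}\le3$, so $\mathbb E\|x^\tau-x\|^2\le12\tau^2$. Laplace's formula states that $P_l(\cos\vartheta)=\mathbb E(\cos\vartheta+iU\sin\vartheta)^l$, for a random $U\in[-1,1]$ whose law does not depend on $l$. It implies $|P_{l+1}(\cos\vartheta)-P_l(\cos\vartheta)|\le2\sin(\vartheta/2)$. Hence $|\mu_l-\theta_l|\le\mathbb E\|x^\tau-x\|\le4\tau$. Also $|P_l'|\le P_l'(1)\le l^2$, which gives $1-\theta_l\le6l^2\tau^2$ and the second bound.

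The vector $\xi$ has density proportional to $(1+\|\xi\|^2)^{-k-1}$. So the density of $x^\tau$ at $x'$ equals
$$C\tau^{k+1}\int_0^\infty\big(\tau^2+(r-1)^2+r\|x-x'\|^2\big)^{-k-1}r^k\,dr.$$
The range $r\in[1/2,2]$ gives the stated bound, and the rest contributes $O(\tau^{k+1})$. In particular the density is at most $C\tau^{-k}$, so $\sum_\phi\theta_{l(\phi)}^2\le C\tau^{-k}$ by Parseval's identity. Harmonic spaces of consecutive degrees have comparable dimensions, which gives the third bound. ∎

Since $|1-\mu_l|\le\min\{2,6(1+l)^2\tau^2\}$, we obtain
$$\|S_\tau g-g\|_2\le C\tau^a\|g\|_{H^a}\qquad(0\le a\le1).\tag{7}$$
We let $S_0$ be the identity.

*Proof of Theorem 4.1.* By (1), $f^{(T)}-f^{(0)}\in V$. Hence
$$f^{(T)}(\cdot+z)-M_\tau f^{(T)}=(S_\tau-M_\tau)f^{(T)}+\big(f^{(0)}(\cdot+z)-S_\tau f^{(0)}\big).$$
Lemma B.1 bounds the first term. By (5) and (7), the second has expected squared norm at most $C\tau^2$. ∎

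## C Proofs from Section 5

The norm of $\mathcal H$ is not local, so we first control its interaction with cutoff functions. For an integer $R\ge1$, let $\|u\|_{a,R}^2=\sum_l(l+R)^{2a}\|u_l\|_2^2$.

**Lemma C.1.** *If $\chi$ is a polynomial of degree at most $R$ and $u,v\in\mathcal H$, then*
$$|\langle u,\chi v\rangle_{\mathcal H}-\langle\chi u,v\rangle_{\mathcal H}|\le CR\|\chi\|_\infty\|u\|_{s-1,R}\|v\|_{s,R}.$$

*Proof.* For $i\ge1$, let $\Pi_i$ project on the degrees in $[(i-1)R,iR)$. Multiplication by $\chi$ raises degrees by at most $R$ and is self-adjoint on $L^2$. Thus $\Pi_i\chi\Pi_{i'}=0$ unless $|i-i'|\le1$.

Let $\Lambda$ act on degree $l$ by $1/\lambda_l$. The pair $(i,i')$ contributes
$$\langle\Lambda\Pi_iu,\chi\Pi_{i'}v\rangle_{L^2}-\langle\chi\Pi_iu,\Lambda\Pi_{i'}v\rangle_{L^2}.$$
This is unchanged if we subtract the scalar $c_*(iR)^{k+1}$ from $\Lambda$. By (3), its absolute value is therefore at most $CR(iR)^k\|\chi\|_\infty\|\Pi_iu\|_2\|\Pi_{i'}v\|_2$. Sum by Cauchy–Schwarz, using $k=(s-1)+s$. ∎

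Fix $0<p<1/2$ and $0<\gamma<1/k$. Put $\tau=n^{-\gamma}$ and $\epsilon_p=(pn)^{-1/k}$. The constants $C,c$ do not depend on $p,\gamma,f^*$, although $o(\cdot)$ terms may. "W.h.p." means with probability tending to one.

By (6), w.h.p. $h_*\le\epsilon\log n$, so all leaves are full. Every occupied cell contains a zero of $\hat f$. Lemma A.3(b) then gives
$$\Phi_Q(\hat f)\le C[\hat f]_Q\quad\text{for every leaf }Q,\tag{8}$$
and hence $\|\hat f\|_2\le Ch_*^s\|\hat f\|_{\mathcal H}$. Lemma A.1, (4) and Markov's inequality give $\|\hat f\|_{\mathcal H}^2\le\|Iy\|_{\mathcal H}^2\le\epsilon^{-2s}\log n$ w.h.p. By interpolation,
$$\|\hat f\|_{H^a}\le\epsilon^{-a}\operatorname{polylog}n\qquad(0\le a\le s).\tag{9}$$

Let $\mathcal B$ be the set of cells $B$ with side in $(\tau,2\tau]$ such that $f^*$ is constant on $3B$. Their union has measure tending to one, and w.h.p. each is a union of leaves. We use the following notation.

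- $F_B$ is the set of flipped samples in $3B$, and $Y_B=\sum_{j\in F_B}1/\delta_j$.
- $h_0(x)$ is the side of the smallest cell containing both $x$ and an unflipped sample.
- Nonnegative random variables $(Z_B)_{B\in\mathcal B}$ are *negligible* if $\tau^k\sum_BZ_B\to0$ in probability.

**Lemma C.2.** *There are negligible $Z_B$ such that w.h.p., for all $B\in\mathcal B$ and $a\in\{k,2k-2\}$,*
$$\int_Bh^a\le C\epsilon_p^a\tau^k(1+Z_B),\qquad \int_Bh_0^4\le C\epsilon^4\tau^k(1+Z_B),\qquad Y_B\le Cp\epsilon^{-k-1}\tau^k(1+Z_B).$$

*Proof.* We have $|\mathcal B|\le C\tau^{-k}$. So it suffices to dominate each quantity by a variable whose mean obeys the bound with $Z_B=0$, and whose standard deviation is of smaller order than that bound, uniformly in $B$.

Consider a property that a sample has with probability at least $q$, whatever its location. Let $W$ be the sum of $t(Q)^{k+a}$ over the cells $Q\subset B$ containing no sample with this property. The number of such cells of side $t$ has mean at most $C(\tau/t)^ke^{-cqnt^k}$. Its variance is at most its mean, because these events are negatively correlated for disjoint cells. Summing means and standard deviations over dyadic $t$ gives
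$$\mathbb EW\le C(qn)^{-a/k}\tau^k,\qquad \operatorname{sd}(W)\le C(qn)^{-a/k}\tau^k\,(qn\tau^k)^{-1/2}.$$

Each leaf contains a cell of comparable side that misses one of the labels. So $\int_Bh^a$ is dominated by a constant times two such sums with $q=p$. Similarly, the cell of side $h_0(x)/2$ containing $x$ has no unflipped sample. This handles $\int_Bh_0^4$, with $q=1/2$ and $a=4$.

W.h.p. all $\delta_j\ge n^{-2}$. Then $Y_B\le|F_B|/\epsilon+\sum_{i\ne j}U_{ij}$, where
$$U_{ij}=\frac{\mathbf 1\{j\in F_B,\ n^{-2}\le\|x_i-x_j\|\le\epsilon\}}{\|x_i-x_j\|}.$$
We have $\mathbb EU_{ij}\le Cp\tau^k\epsilon^{k-1}$ and $\mathbb EU_{ij}^2\le C\tau^k\epsilon^{k-2}\log n$. Given either sample, the conditional mean of $U_{ij}$ is at most $C\epsilon^{k-1}$. Terms with disjoint indices are independent, so
$$\operatorname{Var}\sum_{i\ne j}U_{ij}\le C\tau^k\big(n^3\epsilon^{2k-2}+n^2\epsilon^{k-2}\log n\big)\le Cn\tau^k\epsilon^{-2}\log n.$$
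The same variance bound holds for $|F_B|/\epsilon$, and both terms have mean at most $Cpn\tau^k/\epsilon$. Since $n=\epsilon^{-k}$ and $n\tau^k/\log n\to\infty$, the claim follows. ∎

**Lemma C.3.** *There are negligible $Z_B$ such that w.h.p., for all $B\in\mathcal B$,*
$$[\hat f]_B^2\le Cp\epsilon^{-k-1}\tau^k(1+Z_B).$$

*Proof.* Choose smooth $\chi_B:\mathbb S\to[0,1]$, equal to $1$ on $B$ and supported in $3B$, with $\|\chi_B\|_{C^a}\le C_a\tau^{-a}$ for all integers $a\ge0$. Let $R=\lceil n^{\gamma'}\rceil$, where $\gamma<\gamma'<1/k$. Let $e(\chi)$ be the norm, with respect to $\|\cdot\|_{s,R}$, of the functional
$$v\mapsto\langle\hat f,\chi v\rangle_{\mathcal H}-\langle\chi\hat f,v\rangle_{\mathcal H}.$$

Take $\chi=\sum_B\pm\chi_B$ with arbitrary signs. By bounded overlap, $\|\chi\|_{C^a}\le C_a\tau^{-a}$. The part of $\chi$ of degree above $R$ therefore has $\mathcal H$-norm at most $C_aR^{s-a}\tau^{-a}$, which is below $1/n$ for large $a$ and $n$. Apply Lemma C.1 to the low-degree part, and the algebra property of $H^s$ to the rest. With (9), this gives
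$$e(\chi)\le C\big(R\|\hat f\|_{H^{s-1}}+R^s\|\hat f\|_2+n^{-1}\|\hat f\|_{\mathcal H}\big)=o(\epsilon^{-s}).$$
The functional is linear in $\chi$ and its norm is a Hilbert norm. Averaging over the signs yields
$$\sum_Be(\chi_B)^2=o(\epsilon^{-k-1}).\tag{10}$$

Now fix $B$, and assume by symmetry that $f^*=1$ on $3B$. Set
$$g_B=\chi_B-2\sum_{j\in F_B}\chi_B(x_j)\psi_j,\qquad v_B=g_B-\chi_B\hat f.$$
Then $g_B(x_j)=\chi_B(x_j)y_j$ for every $j$. Also $\|\chi_B\|_{\mathcal H}^2\le C\|\chi_B\|_2\|\chi_B\|_{H^{k+1}}\le C/\tau$, so Lemma A.1 gives $\|g_B\|_{\mathcal H}^2\le C(\tau^{-1}+Y_B)$.

At $x_j$, the function $\hat f+\chi_Bv_B$ equals $(1-\chi_B(x_j)^2)\hat f(x_j)+\chi_B(x_j)^2y_j$. It therefore satisfies all margin constraints. Optimality of $\hat f$ over this convex set gives
$$0\le\langle\hat f,\chi_Bv_B\rangle_{\mathcal H}\le\langle g_B-v_B,v_B\rangle_{\mathcal H}+Ce(\chi_B)\big(\|v_B\|_{\mathcal H}+R^s\|v_B\|_2\big).$$
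Solve this inequality for $\|v_B\|_{\mathcal H}$. Since $\hat f=g_B-v_B$ on $B$, we get
$$[\hat f]_B^2\le CY_B+C\big(\tau^{-1}+e(\chi_B)^2+R^{2s}\|v_B\|_2^2\big).$$
Bounded overlap and disjointness of the $\psi_j$ give $\sum_B\|v_B\|_2^2\le C(1+\|\hat f\|_2^2)$. By (9) and (10), the terms in parentheses sum over $B$ to $o(\epsilon^{-k-1})$. Lemma C.2 bounds $Y_B$ and completes the proof. ∎

*Proof of Theorem 5.1.* By Lemma A.2(a,b), the portmanteau theorem and Fatou's lemma, the upper and lower iterated limits of $\mathcal E(z)$ lie between
$$\Pr[f^*(x)\hat f(x+z)<0]\quad\text{and}\quad\Pr[f^*(x)\hat f(x+z)\le0].$$
We use one negligible family for both preceding lemmas.

*Part 1.* Let $g=(1-f^*\hat f)_+$, which vanishes at the unflipped samples. In a leaf $Q\subset B$, each point $x$ is within $Ch_0(x)$ of an unflipped sample of $Q$. By Cauchy–Schwarz, Lemma A.3(c) and (8),
$$\int_Qg\le C[\hat f]_Q\Big(\int_Qh^{k-1}h_0^2\Big)^{1/2}.$$
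Summing over the leaves of $B$ and applying Lemmas C.2 and C.3,
$$\int_Bg\le C[\hat f]_B\Big(\int_Bh^{2k-2}\Big)^{1/4}\Big(\int_Bh_0^4\Big)^{1/4}\le Cp^{1/(2k)}\tau^k(1+Z_B).\tag{11}$$
Here we used $p\epsilon^{-k-1}\epsilon_p^{k-1}\epsilon^2=p^{1/k}$.

Call $x$ *interior* if $f^*$ is constant within distance $2\tau^{1/3}$ of $x$. The interior points have measure tending to one. For such $x$ and large $n$, the ball of radius $\tau^{1/3}$ around $x$ is covered by $\mathcal B$. Outside this ball, $\rho(x,\cdot)\le C\tau^{(k+2)/3}\le C\tau$. Hence
$$1-f^*(x)M_\tau\hat f(x)\le\sum_{B\in\mathcal B}\rho_B(x)\int_Bg\,d\omega+C\tau(1+\|\hat f\|_2),$$
where $\rho_B(x)=\sup_{x'\in B}\rho(x,x')$.

The function $\rho(x,\cdot)$ has bounded integral and varies by a bounded factor on each $B$. So $\tau^k\sum_B\rho_B(x)\le C$ and $\int\rho_B\,d\omega\le C$. Moreover, $\|\hat f(\cdot+z)-M_\tau\hat f\|_2\le4\tau\|\hat f\|_2\to0$ by Lemma B.1 and (9). Together with (11), these facts give, at interior points,
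$$f^*(x)\hat f(x+z)\ge1-C_0p^{1/(2k)}-\Delta(x),$$
where $\int|\Delta|\,d\omega\to0$ in probability and $C_0=C_0(k,A)$. Choose $p_0<1/2$ with $C_0p_0^{1/(2k)}\le1/2$. Markov's inequality proves part 1.

*Part 2.* Apply the lemmas with the auxiliary exponent $1/(2k)$, and let $\mathcal Q$ be the set of leaves inside cells of $\mathcal B$. W.h.p.,
$$\sum_{\mathcal Q}t(Q)^k\ge c,\qquad\sum_{\mathcal Q}t(Q)^{2k}\le\frac C{pn},\qquad\sum_{\mathcal Q}[\hat f]_Q^2\le\frac{Cpn}\epsilon.$$
The first two bounds and Cauchy–Schwarz give $|\mathcal Q|\ge cpn$.

Each $Q\in\mathcal Q$ contains a flipped sample, at which $f^*\hat f\le-1$. By (8), we have $[\hat f]_Q^{-2}\le Ct(Q)$, and $\hat f$ is $\frac12$-Hölder on $Q$ with constant $C[\hat f]_Q$. So $f^*\hat f\le-1/2$ on a subset of $Q$ of measure at least $c[\hat f]_Q^{-2k}$. Jensen's inequality gives
$$\omega\{f^*\hat f\le-\tfrac12\}\ge c\,\frac{|\mathcal Q|^{k+1}}{(pn/\epsilon)^k}\ge cp.$$
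This settles $z_n=0$. If $\|z_n\|=n^{-\gamma}$ with $\gamma>1/k$, then (7) and (9) give $\|\hat f(\cdot+z_n)-\hat f\|_2\to0$ in probability, and the same conclusion follows. ∎

## D Proofs from Section 6

A full leaf $Q$ contains at least two samples, so $\delta_j\le Ct(Q)$ for $x_j\in Q$. Apply Lemma A.3(b) on the full leaves, and $\|f\|_\infty\le\|f\|_{\mathcal H}$ on any remaining faces. Summing gives, for all $f\in\mathcal H$,
$$\int\frac{f^2}{h^{k+1}}\,d\omega\le C\Big(\|f\|_{\mathcal H}^2+\sum_j\frac{f(x_j)^2}{\delta_j}\Big).\tag{12}$$

**Lemma D.1.** *Let $\phi$ be a spherical harmonic with $\|\phi\|_2=1$. Define $q\in\mathbb R^n$ by $\int\phi\,I\alpha\,d\omega=\sum_jq_j\alpha_j$. Then $\mathbb E\|q\|^2\le C/n$. If $1+l(\phi)\le c/\epsilon$, then also $\mathbb E\|q\|^2\ge c/n$.*

*Proof.* Let $W=\int\phi^2h^{k+1}d\omega$. By (6), $\mathbb EW\le C\epsilon^{k+1}$. By (12) and Cauchy–Schwarz,
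$$\Big(\int\phi f\,d\omega\Big)^2\le CW\Big(\|f\|_{\mathcal H}^2+\sum_jf(x_j)^2/\delta_j\Big).\tag{13}$$
Take $f=I\alpha$ with $\alpha_j=q_j\delta_j$. Lemma A.1 gives $\sum_jq_j^2\delta_j\le CW$. By exchangeability,
$$\mathbb E\,q_n^2\delta_n\le C\epsilon^{2k+1}.\tag{14}$$

To remove the weight $\delta_n$, we leave out the last sample. Let $Z=\{x_1,\dots,x_{n-1}\}$ and $D(x)=\operatorname{dist}(x,Z)$. In the subspace of $\mathcal H$ of functions vanishing on $Z$, let $r$ represent the functional $f\mapsto\int\phi f\,d\omega$, and let $e_x$ represent evaluation at $x$. Inequality (13) for $n-1$ samples gives $\mathbb E\|r\|_{\mathcal H}^2\le C\epsilon^{k+1}$.

We claim that $cD(x)\le\|e_x\|_{\mathcal H}^2\le CD(x)$. The lower bound follows by testing against a bump from Lemma A.1. For the upper bound, take $x'\in Z$ nearest to $x$. Then $\|e_x\|_{\mathcal H}^2\le2-2K(x,x')\le C\|x-x'\|$.

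The interpolant of $(0,\dots,0,1)$ is $e_{x_n}/\|e_{x_n}\|_{\mathcal H}^2$, so $q_n=r(x_n)/\|e_{x_n}\|_{\mathcal H}^2$. Since $x_n$ is independent of $Z$,
$$\mathbb Eq_n^2\le C\,\mathbb E\int\frac{r^2}{D^2},\qquad \mathbb E\int\frac{r^2}D\le C\,\mathbb Eq_n^2\delta_n.\tag{15}$$

Consider the cells $Q$ with side in $(\epsilon,2\epsilon]$. If $3Q$ misses $Z$, then $D\ge c\epsilon$ on $Q$, so $\int_Qr^2/D^2\le C\epsilon^{-1}\int_Qr^2/D$. Otherwise, $D\le C\epsilon$ on $3Q$ and $D\ge c\operatorname{dist}(\cdot,Z\cap3Q)$ on $Q$. In that case Lemma A.3(c,a) gives
$$\int_Q\frac{r^2}{D^2}\le C\epsilon^{k-1}[r]_{3Q}^2+C\epsilon^{-2}\int_{3Q}r^2\le C\epsilon^{k-1}[r]_{3Q}^2+C\epsilon^{-1}\int_{3Q}\frac{r^2}D.$$
Sum over $Q$ and use (14) and (15). We obtain $\mathbb Eq_n^2\le C\epsilon^{2k}=C/n^2$, which proves the upper bound.

For the lower bound, $\phi-I\phi$ vanishes at the samples and has norm at most $\|\phi\|_{\mathcal H}$. By (13),
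$$\mathbb E\Big|1-\sum_jq_j\phi(x_j)\Big|=\mathbb E\Big|\int\phi(\phi-I\phi)\,d\omega\Big|\le C\epsilon^s(1+l(\phi))^s\le\frac12.$$
Cauchy–Schwarz now gives $\frac14\le\mathbb E\|q\|^2\cdot\mathbb E\sum_j\phi(x_j)^2\le An\,\mathbb E\|q\|^2$. ∎

**Lemma D.2.** *For every fixed $g\in H^\beta$,*
$$\mathbb E\|Ig-g\|_2^2\le C\epsilon^{2\beta}(\log n)^{k+1}\|g\|_{H^\beta}^2.$$

*Proof.* Normalize $\|g\|_{H^\beta}=1$. Write $g=g'+g''$, where $g'$ contains the degrees below $1/\epsilon$. Then $\|g'\|_{\mathcal H}^2\le C\epsilon^{2\beta-k-1}$ and $\|g''\|_2^2\le\epsilon^{2\beta}$. Apply (12) and Lemma A.1 to $Ig-g'=(Ig'-g')+Ig''$:
$$\|Ig-g'\|_2^2\le Ch_*^{k+1}\Big(\|g'\|_{\mathcal H}^2+\sum_jg''(x_j)^2/\delta_j\Big).$$
By (6), $\mathbb Eh_*^{3(k+1)}\le C(\epsilon\log n)^{3(k+1)}$. Deleting $x_j$ can only increase $h_*$, so the same bound holds conditionally on $x_j$. Hölder's inequality and (4) give $\mathbb E[h_*^{k+1}/\delta_j\mid x_j]\le C\epsilon^k(\log n)^{k+1}$. Take expectations and use $n\epsilon^k=1$. ∎

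*Proof of Theorem 6.1.* By Lemma A.2(c), $\mathcal R_n(z)$ is within a factor $A$ of $\mathbb E\|f^{(\infty)}(\cdot+z)-f^*\|_2^2$. Let $g=f^*-f^{(0)}$, which is independent of the sample. By (5), $\mathbb E\|g\|_{H^\beta}^2\le C$. Writing $\zeta$ for the vector of label noises, Lemma B.1 gives
$$f^{(\infty)}(\cdot+z)-f^*=\big(f^{(0)}(\cdot+z)-f^{(0)}\big)+(S_\tau g-g)+S_\tau(Ig-g)+S_\tau I\zeta.$$

*Upper bound.* By (5) and (7), the first two terms have expected squared norm at most $C\tau^{2\beta}$. By Lemma D.2, the third contributes at most $C\epsilon^{2\beta}(\log n)^{k+1}\le Cn^{-2\beta/(2\beta+k)}$. This is within the claimed bound for every $\tau$.

For the last term, conditional independence of the noises and Lemma D.1 give $\mathbb E\langle I\zeta,\phi\rangle_{L^2}^2\le C/n$. By Lemma B.1,
$$\mathbb E\|S_\tau I\zeta\|_2^2=\sum_\phi\mu_{l(\phi)}^2\,\mathbb E\langle I\zeta,\phi\rangle_{L^2}^2\le\frac C{n\tau^k}.\tag{16}$$
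This sum is also at most $C$. Indeed, there are $O(n)$ basis harmonics of degree below $1/\epsilon$. The others contribute at most $C\epsilon^{k+1}\mathbb E\|I\zeta\|_{\mathcal H}^2\le C$, by Lemma A.1 and (4).

*Lower bound.* Reflection in $P$ preserves the law of $f^{(0)}$ and fixes the data, so $\mathcal R_n(z)=\mathcal R_n(-z)$. Functions in $V$ take equal values at $x+z$ and $x-z$. Hence
$$4\mathcal R_n(z)\ge\mathbb E\big(f^{(0)}(x+z)-f^{(0)}(x-z)\big)^2=\mathbb E\big(\sigma(X+\tau X')-\sigma(X-\tau X')\big)^2,$$
where $X,X'$ are independent standard Gaussians. Given $X'$, the last difference has mean $\tau X'$. Thus $\mathcal R_n(z)\ge\tau^2/4$.

This proves the lower bound when $\tau$ exceeds a small constant. Otherwise, consider the basis harmonics with $1+l\le c/\max\{\tau,\epsilon\}$. There are at least $c\min\{\tau^{-k},n\}$ of them. By Lemmas B.1 and D.1, each has $\mu_l\ge1/2$ and contributes at least $c/n$ to the sum in (16). The noise term has mean zero given the inputs and $f^{(0)}$, so
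$$\mathcal R_n(z)\ge c\,\mathbb E\|S_\tau I\zeta\|_2^2\ge c\min\Big\{1,\frac1{n\tau^k}\Big\}.$$
Combining the two lower bounds completes the proof. ∎
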